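# Parameter Space Compression at a Critical Point: A Proof of the Hierarchy, and Corrected Exponents for the Decimated Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machta, Chachra, Transtrum and Sethna proposed that coarsening a critical system compresses all but a few directions of its parameter space. We prove this for decimation of finite-state, nearest-neighbor lattice models with a scale-invariant mixing property, including the critical planar Potts models with $q=2,3,4$. If the observed spins have large spacing $b$ and the system size $L$ is at most a fixed power of $b$, the number of Fisher information eigenvalues above $L^db^{-k}$ has a bound independent of the number of couplings. For the critical square-lattice Ising model with a field and even couplings, no restriction on $L$ is needed. When $L\ge Cb^{8/7}$ and both nearest-neighbor couplings are parameters, its largest compressed eigenvalue is $L^2b^{-16/7+o(1)}$, rather than the predicted $L^2b^{-2}$. In the same range, explicit directions with renormalization group eigenvalue $-2m$ carry information $L^2b^{-5/2-4m+o(1)}$, rather than $L^2b^{-2-4m}$.

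---

A microscopic model may have any number of couplings, yet measurements at long distances seem to depend on only a few. Machta, Chachra, Transtrum and Sethna [1] expressed this through the Fisher Information Matrix (FIM). They decimated a critical Ising model with 13 parameters and found numerically that two eigenvalues survive while the other eleven collapse. A renormalization group (RG) argument, developed further in [2], predicts that a compressed direction with RG eigenvalue $y$ carries information $L^db^{2y-d}$. Their data were matched with $y=0,-2,-4$. Bény and Osborne proposed a related picture [3].

That argument assumes a smooth RG map with a fixed point. It leaves open whether the hierarchy can be derived from a microscopic model, and whether the exponents are right. We derive the hierarchy without an RG map, and we show that for decimation the exponents must be changed.

Consider a translation-invariant nearest-neighbor model, with finitely many spin values and finite energies, on the torus $(\mathbb Z/L\mathbb Z)^d$. An *interaction* $\phi$ is a function of finitely many spins. Its translates are $\phi_x$, and $\Phi=\sum_x\phi_x$. We perturb the Hamiltonian by $\sum_i\theta^i\Phi^i$ and observe only the spins $\sigma_S$ on $S=b\mathbb Z^d$, where $b$ divides $L$. The FIM at $\theta=0$ is the matrix of the form
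$$g(\phi,\phi')=\mathrm{Cov}\big(\langle\Phi\,|\,\sigma_S\rangle,\langle\Phi'\,|\,\sigma_S\rangle\big).$$
We write $g(\phi)=g(\phi,\phi)$, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues.

Let $B_r=[-r,r]^d\cap\mathbb Z^d$. Our only general hypothesis is the following.

**(M)** There is a $K$ such that, for every $r\geq1$, changing the boundary spins of $B_{2r}$ changes the probability of any event in $B_r$ by at most a factor $K$.

This allows power-law correlations. It holds for the critical square-lattice Potts models with $q=2,3,4$.

**Theorem 1.** *Assume (M). There is a constant $C_0$, depending only on the model, with the following property. Fix any finite family of interactions and any integer $k\ge1$. For all sufficiently large $b$ and all multiples $L$ of $b$,*
$$\#\{j:\lambda_j>L^db^{-k}\}\le C_0^k\,(1+\log\log_bL).$$
*For the critical square-lattice Ising model, with a family consisting of the magnetic field and interactions even under spin reversal, the bound is $C_0^k$ for all such $L$.*

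Thus, when $L$ is at most a fixed power of $b$, the $j$th eigenvalue per site eventually lies below $b^{-c\log j}$ for large $j$. The constant $c$ does not depend on which couplings, or how many, were included.

For the Ising model we can say where the compression begins. The relevant length is not $b$ but
$$\ell=b^{8/7}.$$
A window of side $r$ contains $(r/b)^2$ observed spins with a common bias of order $r^{-1/8}$, and this bias becomes visible only at $r\approx\ell$.

**Theorem 2.** *Take the critical square-lattice Ising model. Let the family consist of the field and finitely many even interactions whose span contains both nearest-neighbor couplings, as in [1]. Let $b$ be large, and let $L\ge C\ell$ be an even integer divisible by $b$. Then*
$$\lambda_1\asymp L^{15/4},\qquad \lambda_2=\frac8\pi|t|^2L^2\log\frac L\ell+O(L^2),\qquad \lambda_3=L^2\,b^{-16/7+o(1)}.$$
*Here $\lambda_1$ is within $O(L^2b^2)$ of its undecimated value, $t\ne0$ is the vector of thermal components defined in Proposition 3, and $o(1)\to0$ as $b\to\infty$, uniformly in $L$.*

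The main content is the third formula. Exactly two directions survive, and no eigenvalue of the 13-parameter model follows the predicted law $L^2b^{-2}$. The anisotropy of the nearest-neighbor couplings attains the exponent $16/7$.

Replacing $b$ by $\ell$ does not repair the prediction further down. Let $\zeta_j+1$ be the factor by which the Boltzmann weight changes when the spins at $(0,0)$ and $(0,j)$ are exchanged. Set
$$\zeta^{(m)}=\sum_{j=1}^mc_j\zeta_j,\qquad\text{where}\quad (u+u^{-1}-2)^m=\sum_{j=1}^mc_j(u^j+u^{-j}-2).$$
This even interaction is a redundant operator in Wegner's sense [4]. It changes the spin correlation at vertical distance $r$ by a relative amount of order $r^{-2m}$, which is the meaning of $y=-2m$.

**Theorem 3.** *For the critical square-lattice Ising model, with $b$ and $L$ as in Theorem 2 and any fixed $m\ge1$,*
$$g(\zeta^{(m)})=L^2\,b^{-5/2-4m+o(1)}.$$

Pairs of neighboring observed spins already attain this exponent. In these directions the predicted exponents $6,10,\dots$ become $13/2,21/2,\dots$.

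The length $\ell$ has appeared before. Galicza and Pete [5], with an argument they credit to Garban, showed that the magnetization of a critical box can be reconstructed when $b\ll L^{7/8}$. This is essentially our statement about $\lambda_1$. The same scale governs the critical model in a weak random field [6,7], and Huang and Xia [8] control spins conditioned on Gaussian observations at that scale. Expansions of lattice Ising fields were studied in [9]. To our knowledge, no earlier work proves the eigenvalue hierarchy at a non-Gaussian critical point, or finds the exponent of a compressed direction there.

Our results concern decimation, with the FIM evaluated at the unperturbed model. We do not determine the individual exponents of $\lambda_4,\lambda_5,\dots$ for a general family.

# Supplementary Information

## I. Introduction

Section II sets up local averaging, and Section III proves the general part of Theorem 1. The remaining sections concern the Ising model. Section IV estimates the influence of arbitrary boundary spins on local fields and completes Theorem 1. Section V shows that little information is lost above the scale $\ell$, and Section VI that little is kept below it. Section VII gives the matching lower bounds.

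Distances are in the maximum norm, and radii are rounded down. Constants $c,C$ may depend on the model, the family, and fixed exponents such as $k,m,\delta$. They never depend on $b$, $L$ or boundary spins. The torus average is $\langle\cdot\rangle$, and $\|X\|^2=\langle X^2\rangle$.

## II. Local averages and the Fisher metric

For $X$ supported in $B_r$, let $E_rX$ be its Gibbs average over the interior spins. This is a function of the spins $\xi$ on $\partial B_r=\{|x|=r\}$, with value $E^\xi X$. Put
$$|X|_r=\max_\xi|E^\xi X|,$$
which is nonincreasing in $r$.

Averaging $X$ over some spins does not change its correlation with any function of the remaining spins. If the averaged spins are unobserved, it therefore does not change $\langle X|\sigma_S\rangle$. Averaging in two disjoint boxes gives
$$|\langle\phi_x\phi'_y\rangle|\le|\phi|_r|\phi'|_r,\qquad r=|x-y|/3. \tag{1}$$

Under (M), each doubling of $r$ multiplies the oscillation of $E_rX$ by at most $1-1/K$. So there is a unique infinite-volume state $\mu$, and for some $\alpha\in(0,1)$,
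$$|X|_{2\rho}\le K\nu(|X|),\qquad \operatorname{osc}E_rX\le C(\rho/r)^\alpha\,\nu(|X|)\quad(r\ge2\rho). \tag{2}$$
Here $X$ is supported in $B_\rho$, and $\nu$ is any state that is Gibbs in $B_{2\rho}$. If $X$ has mean zero in some state that is Gibbs in $B_r$, the second bound also applies to $|X|_r$.

## III. A hierarchy from mixing

### A. Few functions are felt far away

**Lemma 1.** *Assume (M), and let $r\ge\rho\ge1$ and $p\ge1$. The functions supported in $B_\rho$ have a subspace of codimension at most $4^pK^2$ on which $|X|_r\le K4^p(\rho/r)^p\|X\|_\infty$.*

*Proof.* We may assume $2^{n+1}\rho\le r<2^{n+2}\rho$ with $n\ge1$. The operator $E_{2^i\rho}:L^2(B_{2^{i-1}\rho},\mu)\to L^2(B_{2^i\rho},\mu)$ has kernel at most $K$, hence Hilbert–Schmidt norm at most $K$. The product of its $N$ largest singular values is thus at most $(K/\sqrt N)^N$.

Such products are submultiplicative, being norms of exterior powers. So the $N$th singular value of the composition $E_{2^n\rho}$ is at most $(K/\sqrt N)^n$. For $N=\lceil4^pK^2\rceil$ this is at most $2^{-pn}$. The first bound in (2) converts $L^2$ to $L^\infty$ in one more doubling. ∎

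### B. Counting eigenvalues

Let $\phi=\sum\theta^i\phi^i$, $p=k+d+1$ and $\rho=\lfloor\sqrt b\rfloor$. We impose two sets of linear conditions on $\theta$, and state the bounds for $|\theta|=1$.

First apply Lemma 1 to $\phi$, with exponent $2p$, at each radius $\rho^{2^i}\le L$. By monotonicity in $r$,
$$|\phi|_r\le Cr^{-p}\qquad(\rho\le r\le L). \tag{3}$$
Next let $\Xi=\sum_{|x|\le\rho}\phi_x$, which is supported in $B_{2\rho}$ for large $b$. For each spin value $\eta$, apply Lemma 1 with exponent $2p+d$ to obtain
$$|\Xi\,1_{\sigma_0=\eta}|_{b/4}\le Cb^{-p}. \tag{4}$$
Altogether this costs at most $C_0^k(1+\log\log_bL)$ conditions.

Split $\Phi$ into the translates $\Xi_s$, $s\in S$, and the remaining terms $\phi_x$. Average each remaining $\phi_x$ in $x+B_\rho$. Average each $\Xi_s$ over the interior spins of $s+B_{b/4}$ other than $\sigma_s$. Only unobserved spins have been averaged, so the new sum $\Psi$ satisfies $g(\phi)\le\|\Psi\|^2$.

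Each value of $\sigma_s$ has conditional probability at least $c$. By (3) and (4), every term of $\Psi$ is therefore at most $Cb^{-p/2}$. Pairs of terms centered within distance $b$ contribute at most $CL^db^{d-p}$ to $\|\Psi\|^2$. For the other pairs the boxes are disjoint, so the averaging can be undone. By (1) and (3), they contribute at most $CL^d\sum_{|z|\ge b/2}|z|^{-2p}$.

Hence $g(\phi)\le CL^db^{-k-1}$. The min–max principle gives the first part of Theorem 1. ∎

### C. Critical Potts models

We use two facts about the critical random-cluster (FK) model with $q\le4$ [10]. Both hold uniformly in boundary conditions, for annuli of fixed shape. The annulus has no open crossing with probability at least $c$. Events on its two sides are independent up to a bounded factor.

For (M) it suffices that the partition function of the annulus between $\partial B_r$ and $\partial B_{2r}$, with boundary spins $\eta$ and $\xi$, be comparable to a product $u(\eta)v(\xi)$. It is proportional to the FK probability, with all boundary sites wired, that no open path joins boundary sites of different colors.

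This event is decreasing. By the FKG inequality, at the cost of a constant factor we may also forbid crossings of the inner and outer thirds of the annulus. The resulting event is the intersection of an event in the inner third, specified by $\eta$, and one in the outer third, specified by $\xi$. Its probability factorizes up to constants.

## IV. Local fields of the critical Ising model

From now on $d=2$ and $\sinh2\beta=1$. The energy and anisotropy interactions are
$$\varepsilon=\sigma_0\sigma_{(1,0)}+\sigma_0\sigma_{(0,1)}-\sqrt2,\qquad a=\sigma_0\sigma_{(1,0)}-\sigma_0\sigma_{(0,1)}.$$

### A. Known estimates

Besides the classical correlation inequalities, we use these results.

**(F1)** [11,12] Both $G(x)=\mu(\sigma_0\sigma_x)$ and its torus version $G_L(x)$ are comparable to $(1+|x|)^{-1/4}$. In the wired FK model on $B_r$, the box $B_\rho$ is connected to $\partial B_r$ with probability at most $C(\rho/r)^{1/8}$.

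**(F2)** [13] With plus boundary spins on $B_r$, $E^+\varepsilon\le C/r$.

**(F3)** [14] $\mathrm{Var}(\sum_x\varepsilon_x)=\frac8\pi L^2\log L+O(L^2)$.

**(F4)** [15, Corollary 1.3] In any finite ferromagnet, the covariance of two spins in arbitrary external fields is at most their correlation in zero field.

**(F5)** [16, Proposition 3, rescaled] For each $\delta>0$ there is an $H$ such that, for all large $r$, applying the field $Hr^{-15/8}$ in $B_{3r}$ produces a plus circuit separating $B_r$ from $\partial B_{3r}$ with probability at least $1-\delta$.

For any boundary spins, the FK measure is the wired one conditioned on a decreasing event. An odd function averages to zero unless its support is connected to the boundary. So (F1) gives
$$|X|_r\le C(\rho/r)^{1/8}\|X\|_\infty\qquad(X\text{ odd, supported in }B_\rho). \tag{5}$$
By Ginibre's inequality, $E^\xi\varepsilon\le E^+\varepsilon$. Since $\mu(\varepsilon)=0$, (F2) gives $\mu(|E_r\varepsilon|)\le C/r$, and then (2) gives
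$$|\varepsilon|_r\le C/r. \tag{6}$$

### B. Operators on a row

We use the transfer matrix formalism of [17]. Let $\mathsf X_j,\mathsf Y_j,\mathsf Z_j$ be Pauli matrices on the sites $|j|\le r$ of a row, and put
$$T=\mathsf V^{1/2}\mathsf U\mathsf V^{1/2},\qquad \mathsf V=e^{\beta\sum\mathsf Z_j\mathsf Z_{j+1}},\qquad \mathsf U=e^{\beta\sum_{|j|<r}\mathsf X_j}.$$
Boundary spins $\xi$ are imposed by the initial and final vectors, and by inserting $\mathsf X_{\pm r}$ next to $\mathsf U$ wherever $\xi$ changes sign along a side. Let $p,q$ be the vectors produced on row 0 by the upper and lower halves of $B_r$, and define
$$\omega^\xi(O)=(p,Oq)/(p,q).$$
Inserting $O$ in row $y$, far from the sides, gives $\omega^\xi(T^{-y}OT^y)$. An inserted $\mathsf Z_j$ is a spin, and an inserted $\mathsf X_j$ reverses adjacent couplings. So for local $O$, $\omega^\xi(O)$ is $E^\xi$ of a local function that depends on neither $r$ nor $\xi$.

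**Lemma 2.** *If $O$ acts on the sites $|j|\le r/4$ and $|y|\le r/20$, then $|\omega^\xi(T^{-y}OT^y)|\le C\|O\|_{\rm op}$.*

*Proof.* By averaging first in a box of half the size, it suffices to treat $y=0$ with $O$ acting on $I=\{|j|\le r/2\}$. Fix the row spins outside $I$; they act as external fields. Let $\mathcal Z(\eta,\xi)$ be the partition function of the upper half-box, with spins $\eta$ on $I$ and $\xi$ on its three outer sides.

The FKG lattice condition is preserved by summing out spins. Hence
$$D(\eta,\xi)=\log\frac{\mathcal Z(\eta,\xi)\mathcal Z(-,-)}{\mathcal Z(\eta,-)\mathcal Z(-,\xi)}$$
increases in both arguments, and $0\le D\le D(+,+)=4J$. Here $J$ is the effective coupling between the two spins obtained by contracting $I$ and the outer sides.

Choose fields on these two spins that cancel their effective fields. Their covariance is then $\tanh J$. By (F4) this is at most a zero-field FK probability of crossing from $B_{r/2}$ to $\partial B_r$, which is at most $1-c$. So $D$ is bounded. (A comparison of this kind also appears in [18].)

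By reflection, $p$ and $q$ are given by the same function with different $\xi$. With the row spins outside $I$ fixed, $p/q$ therefore varies by a bounded factor. The restricted vectors thus satisfy $\|p\|_2\|q\|_2\le C(p,q)$. Apply Cauchy–Schwarz and sum over the fixed spins. ∎

### C. Even interactions

**Proposition 3.** *There is a linear functional $t$ on even interactions, with $t(\varepsilon)=1$, such that for every $\delta>0$,*
$$|\phi-\mu(\phi)-t(\phi)\varepsilon|_r\le Cr^{-2+\delta}. \tag{7}$$
*For each integer $p\geq1$, any finite-dimensional space of even interactions has a subspace of codimension at most $C_12^p$ on which $|\phi|_r\le Cr^{-p}$. The constant $C_1$ is absolute.*

*Proof.* Introduce the Majorana operators $\gamma_{2j}=(\prod_{i<j}\mathsf X_i)\mathsf Z_j$ and $\gamma_{2j+1}=(\prod_{i<j}\mathsf X_i)\mathsf Y_j$. Then $\mathsf X_j=i\gamma_{2j}\gamma_{2j+1}$ and $\mathsf Z_j\mathsf Z_{j+1}=i\gamma_{2j+1}\gamma_{2j+2}$.

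*Wick's rule.* On even operators $\omega^\xi=\omega^{-\xi}$. Adding the two gives $\omega^\xi(O)=\mathrm{tr}(O\mathsf M)/\mathrm{tr}\,\mathsf M$. Here $\mathsf M$ is a product of transfer matrices, flips $\mathsf X_j$, and projections $(1\pm\mathsf Z_j\mathsf Z_{j+1})/2$. Up to scalars these factors are exponentials of quadratics, or limits of such, so $\omega^\xi$ obeys Wick's rule.

Let $\omega$ be the $\mu$-average of $\omega^\xi$. On local operators it is the limit of $\omega^\xi$ as $r\to\infty$, by (2). So it obeys Wick's rule too.

Put $\gamma_\iota(x,y)=T^{-y}\gamma_{2x+\iota}T^y$ for $\iota=0,1$, and
$$F_{\iota\iota'}(v,v')=(\omega^\xi-\omega)\big(\gamma_\iota(v)\gamma_{\iota'}(v')\big),\qquad v,v'\in B_{r/20}.$$
Anticommutators are scalars, so $F$ is antisymmetric under $(\iota,v)\leftrightarrow(\iota',v')$.

An even product of spins, moved to row 0, is an even polynomial in finitely many Majoranas. Therefore $E^\xi\phi-\mu(\phi)$ is a polynomial without constant term in finitely many values of $F$ on row 0. Its coefficients are linear in $\phi$ and independent of $r$ and $\xi$.

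*$F$ is harmonic.* Conjugation by $\mathsf U$ or $\mathsf V$ acts on the Majoranas as $\sqrt2+\mathsf A_1$ or $\sqrt2+\mathsf A_2$. On each coupled pair, $\mathsf A\gamma_n=i\gamma_{n+1}$ and $\mathsf A\gamma_{n+1}=-i\gamma_n$. Thus $\mathsf A_1^2=\mathsf A_2^2=1$, and $\mathsf A_1\mathsf A_2+\mathsf A_2\mathsf A_1$ sends $\gamma_n$ to $-\gamma_{n+2}-\gamma_{n-2}$. It follows that
$$T^{-1}\gamma_nT+T\gamma_nT^{-1}=4\gamma_n-\gamma_{n+2}-\gamma_{n-2}.$$
So $F$ is discrete harmonic in each variable.

*$F$ is bounded.* By antisymmetry, assume $v$ is not below $v'$. The two operators can then be inserted in their own rows. Their strings have a common part to the left of $B_{r/10}$. Moving this part from one row to the other cancels it and reverses one horizontal bond per row.

What remains is a bounded factor times $\prod_{xy\in\Gamma}e^{-2\beta\sigma_x\sigma_y}$, for a set $\Gamma$ of bonds in $B_{r/2}$. The $\mu$-mean of this product is at most 1, because reversing couplings cannot increase a partition function with free boundary. By (M), $|F|\le C$. Interior estimates for harmonic functions now bound the $N$th differences of $F$ by $C_Nr^{-N}$ on $B_{r/40}^2$.

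*$F$ is small.* For real $f$, the operator $\sum f_n\gamma_n$ has norm $\|f\|_2$. By Lemma 2, the restriction of $F_{\iota\iota'}$ to row 0 is thus a matrix of operator norm at most $C$.

Fix $x_0$ to the left of all the Majoranas needed for our interactions, and let $\rho=r^{1-\delta}$ and $N\ge1/\delta$. On $[x_0,x_0+\rho]^2$ this matrix is within $C(\rho/r)^N\le C/r$ of its Newton polynomial of degree less than $N$. That polynomial has bounded operator norm and rank at most $N$. Its root mean square is therefore at most $C/\rho$. Equivalence of norms on rescaled polynomials gives, for $j+j'<N$,
$$|\nabla^j\nabla'^{j'}F_{\iota\iota'}(x_0,x_0)|\le Cr^{-(1-\delta)(1+j+j')}. \tag{8}$$

*Conclusion.* Rewrite the polynomial for $E^\xi\phi-\mu(\phi)$ in the differences (8), giving each the weight $1+j+j'$. By antisymmetry, the only monomial of weight one is $F_{01}(x_0,x_0)$. Its coefficient for $\varepsilon$ is nonzero, since otherwise (1) would contradict (F3). Subtracting a multiple of $\varepsilon$ and renaming $\delta$ gives (7). For the same reason (7) determines $t(\phi)$ uniquely, so $t$ is linear.

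The generating function $\prod_w(1-u^w)^{-4w}$ for the monomials converges at $u=1/2$. So at most $C_12^p$ of them have weight at most $p$. Setting their coefficients and $\mu(\phi)$ to zero proves the last claim. ∎

The last claim supplies (3) at all radii at once. By parity the field is $g$-orthogonal to even interactions, so it adds only one eigenvalue. This completes Theorem 1. Reflection in the diagonal also gives $\mu(a)=t(a)=0$.

### D. Differences of the spin

**Lemma 4.** *For the vertical difference $\nabla$, any $k\ge1$ and any $\delta>0$, $|\nabla^k\sigma_0|_r\le Cr^{-1/8-k+\delta}$.*

*Proof.* Let $T_I$ be the transfer matrix of the segment $I=\{|j|\le r/5\}$ alone, and $T_{I^c}$ that of the rest of the row. Then $T=T_IT_{I^c}\mathsf W$, where $\mathsf W$ and $\mathsf W^{-1}$ are bounded and act within a fixed distance of the ends of $I$.

For complex $z$ put $O(z)=T_I^{-z}\mathsf Z_0T_I^z$. The three-lines theorem bounds $O(z)$ for $|\mathrm{Re}\,z|\le1$. Moreover
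$$T^{-1}O(z-1)T-O(z)=\mathsf W^{-1}[O(z),\mathsf W]. \tag{9}$$

The action of $T_I$ on Majoranas is a positive banded matrix with spectrum in a fixed compact subset of $(0,\infty)$. So $\log T_I$ is a quadratic Hamiltonian with exponentially decaying coefficients. By the Lieb–Robinson bound [19], local operators a distance of order $r$ apart commute up to $Ce^{-cr}$ for real times up to $cr$.

This bounds the commutator in (9) by $Ce^{-cr}$ for $\mathrm{Re}\,z=\pm1$ and $|\mathrm{Im}\,z|\le cr$. The three-lines theorem, applied to $e^{z^2/r}[O(z),\mathsf W]$, extends the bound to $|\mathrm{Re}\,z|\le1$ with a smaller $c$.

For integers $y$ and $|\mathrm{Re}\,z-y|<1/2$, define $f(z)=\omega^\xi(T^{-y}O(z-y)T^y)$. Then $f(y)=E^\xi\sigma_{(0,y)}$. By Lemma 2 and (9), $f$ is bounded on a square of side $cr$ about 0, holomorphic in each strip, and has jumps $O(e^{-cr})$ between strips.

Sum Cauchy's formula over the strips. At the integers in the central half of the square, $f$ equals its Cauchy integral around the square up to $O(r^2e^{-cr})$. Hence $|\nabla^Nf|\le C_Nr^{-N}$ there. Also $|f(y)|\le Cr^{-1/8}$ by (5). Comparison with a Newton polynomial on a window of length $r^{1-\delta/k}$, as in (8), proves the lemma. ∎

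## V. Information lost above the scale $\ell$

Define the seminorm $\|X\|_*=\|X-\langle X|\sigma_S\rangle\|$. The information about $\phi$ lost in decimation is $\|\Phi\|_*^2$.

### A. The magnetization

For $M=\sum_x\sigma_x$ we claim that
$$\|M\|_*^2\le\Big\|M-b^2\sum_{s\in S}\sigma_s\Big\|^2=L^2\sum_{k\ne0}\hat G_L(k)\le CL^2b^2, \tag{10}$$
where $k$ runs over the multiples of $2\pi/b$ in $(-\pi,\pi]^2$. On the axes, the infrared bound $\hat G_L(k)\le C|k|^{-2}$ gives a total of $Cb^2$.

For fixed transverse momentum, the positive transfer matrix writes the correlation at distance $y$ as a positive combination of terms
$$u^y+u^{L-y},\qquad0<u\le1. \tag{11}$$
Their Fourier transforms decrease with $|k_i|$, so $\hat G_L$ does too. Each off-axis term of the sum is therefore at most the mean of $\hat G_L$ over the adjacent cell of $(L/b)^2$ momenta toward the origin. These cells are disjoint, and $\hat G_L$ has mean 1. So these terms total at most $b^2$.

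By (F1), $\mathrm{Var}\,M\asymp L^{15/4}$. Thus (10) proves the claims of Theorem 2 for the field direction.

### B. All local observables

**Proposition 5.** *Let $b$ be large and $\ell\le r\le L/200$. If $X_x$ is supported in $x+B_r$ and $\|X_x\|\le1$ for each $x$, then $\|\sum_xX_x\|_*\le CLr$.*

*Proof.* Subtracting from each $X_x$ its average in a box of radius $Cr$ makes distant terms orthogonal. So such averaging changes the sum by at most $CLr$ in norm. By (2), after doubling $r$ we may therefore assume $|X_x|\le1$. Let $\mathcal N<\infty$ be the supremum of $\|\sum X_x\|_*$ over these bounded families.

Write $X\preceq Y$ if both $Y+X$ and $Y-X$ are increasing. The FKG inequality, applied conditionally on $\sigma_S$, shows that $X\preceq Y$ implies $\|X\|_*\le\|Y\|_*$. We dominate a general observable by the magnetization plus a small remainder.

Take boundary spins $\xi\le\xi'$ on $\partial B_{20r}$. Let $P$ be the Gibbs law for $\xi$, and let $h$ be the density of the law for $\xi'$ with respect to $P$. Then $h$ is an increasing function of the spins next to the boundary, and $E^{\xi'}X-E^\xi X=\mathrm{Cov}_P(X,h)$. Put
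$$\Omega(\rho)=P(h\,|\,\sigma_{B_\rho}=+)-P(h\,|\,\sigma_{B_\rho}=-).$$
If $X$ is supported in $B_r$ and $|X|\le1$, then $|\mathrm{Cov}_P(X,h)|\le\Omega(r)$.

For $\rho<\rho'\le9r$, let $\mathcal G$ be the event that no path of minus spins joins $B_\rho$ to $\partial B_{\rho'}$. Let $\chi\ge0$ be increasing and supported in $B_{\rho'}$.

Reveal $B_\rho$, the minus clusters meeting it, and their neighbors. On $\mathcal G$ the unrevealed spins see plus boundary spins around a set containing $B_\rho$. By FKG, the conditional mean of $\chi h$ is then at least that of $\chi$ times $h_+=P(h|\sigma_{B_\rho}=+)$. Off $\mathcal G$, use $P(h|\sigma_{B_{\rho'}})\ge h_+-\Omega(\rho')$. Thus
$$P(\chi h)\ge P(\chi)h_+-P(\chi1_{\mathcal G^c})\,\Omega(\rho').$$
Combine this with its spin-reversed version and use (M). With $\tilde\chi(\sigma)=\chi(\sigma)-\chi(-\sigma)$,
$$\Omega(\rho)\le\frac K{\mu(\chi)}\mathrm{Cov}_P(\tilde\chi,h)+K^2\frac{\mu(\chi1_{\mathcal G^c})}{\mu(\chi)}\Omega(\rho'). \tag{12}$$

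We apply (12) twice. First let $(\rho,\rho')=(r,3r)$, $M_r=r^{-15/8}\sum_{B_{3r}}\sigma_x$, and $\chi=\min(e^{HM_r},\Lambda)$, with $H$ from (F5). By (F1) and Newman's Gaussian bound, $\mu(e^{2HM_r})$ is bounded in $r$. For a large fixed $\Lambda$ we therefore have $\mu(\chi)\ge\frac12\mu(e^{HM_r})\ge\frac12$. Since $\tilde\chi\preceq2H\Lambda M_r$,
$$\Omega(r)\le C_\delta\,\mathrm{Cov}_P(M_r,h)+2K^2\delta\,\Omega(3r).$$

Next let $(\rho,\rho')=(3r,9r)$. Cover $\partial B_{6r}$ by a bounded number of boxes $x_i+B_{r/2}$ centered on it. Let $\chi_i$ indicate that no minus path joins $x_i+B_{r/2}$ to $x_i+\partial B_r$, and let $\chi=\prod\chi_i$. Crossing estimates [11] and FKG give $\mu(\chi)\ge c$. Also $\chi$ vanishes off $\mathcal G$, and $\tilde\chi\preceq\sum\tilde\chi_i$. So $\Omega(3r)\le C\sum_i\mathrm{Cov}_P(\tilde\chi_i,h)$.

Since $\xi\le\xi'$ were arbitrary,
$$E_{20r}X\preceq E_{20r}\Big(C_\delta M_r+C\delta\sum_i\tilde\chi_i\Big),$$
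with $C$ independent of $\delta$. Apply this to each $X_x$, sum, and undo the averages. Each $\tilde\chi_i$ is bounded by 1 and supported in a box of radius $r$, so
$$\mathcal N\le C_\delta\big(Lr+r^{1/8}\|M\|_*\big)+C\delta\,\mathcal N.$$
Fix $\delta$ with $C\delta\le1/2$. Then use (10) and $b\le r^{7/8}$. ∎

## VI. The Ising metric after coarsening

Tile the torus by $b\times b$ squares centered at the sites of $S$. Let $n_0=\lfloor c_0\ell/b\rfloor$, where $c_0$ is a small constant. Group the tiles into rectangular *cells* $Q$, with between $n_0$ and $2n_0$ tiles per side. Let $Q'$ be the box of radius $R=\lfloor(4n_0+\frac12)b\rfloor$ around a site of $S\cap Q$.

Put $\Phi_Q=\sum_{x\in Q}\phi_x$, and let $Y_Q$ be its average over the unobserved interior spins of $Q'$. Then $\Psi=\sum_QY_Q$ satisfies $\langle\Psi|\sigma_S\rangle=\langle\Phi|\sigma_S\rangle$.

If each $X_Q$ is supported within $C\ell$ of $Q$, Proposition 5 applied to $X_x=X_Q/|Q|$ gives
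$$\Big\|\sum_QX_Q\Big\|_*\le C\,\frac L\ell\,\max_Q\|X_Q\|. \tag{13}$$

### A. One cell

Fix boundary spins $\xi$ on $\partial Q'$. For $s\in A\subset S\cap Q'$, let $d_s\ge b/3$ be the distance from $s$ to $(A\setminus s)\cup\partial Q'$. Averaging in the boxes $s+B_{d_s/3}$ and using (5),
$$|E^\xi\sigma_A|\le\Pi(A):=\prod_{s\in A}Cd_s^{-1/8},\qquad \sigma_A=\prod_{s\in A}\sigma_s.$$
As in the chaos expansions of [6], with $w=R^{7/4}/b^2\le Cc_0^{7/4}$,
$$\sum_{|A|=j}\Pi(A)^2\le(Cw)^j. \tag{14}$$

To see this, bound $d_s^{-1/4}$ by $\mathrm{dist}(s,\partial Q')^{-1/4}+\sum_{s'\in A\setminus s}|s-s'|^{-1/4}$. Label the points and expand the product. Each of the $j^j$ terms is a graph in which every point has one arrow, to another point or to the boundary.

On $S\cap Q'$, the matrix $|s-s'|^{-1/4}1_{s\ne s'}$ has row sums and Hilbert–Schmidt norm at most $Cw$. The boundary weights also sum to at most $Cw$. Sum over leaves successively, and bound each cycle by a power of the Hilbert–Schmidt norm. Each graph contributes at most $(Cw)^j$, and dividing by $j!$ gives (14).

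**Lemma 6.** *For small $c_0$ and large $b$, every $X$ supported in $Q'$ satisfies*
$$E^\xi\big[E^\xi(X|\sigma_S)^2\big]\le2\sum_{A\subset S\cap Q'}3^{|A|}\,(E^\xi X\sigma_A)^2.$$

*Proof.* Norms in this proof refer to the uniform measure on observed patterns $\eta$. Let $D_\varrho=\sum_A\varrho^{|A|}E^\xi(\sigma_A)\eta_A$ and $U=\sum_AE^\xi(X\sigma_A)\eta_A$. The left side is the mean of $U^2/D_1$.

Let $\bar\sigma_s$ be the average of $\sigma_s$ in $s+B_{b/4}$. By (5), $|\bar\sigma_s|\le1/3$ for large $b$. Hence $D_3=E^\xi\prod_s(1+3\eta_s\bar\sigma_s)$ is nonnegative, with mean 1. By (14), $\|D_3\|_2^2\le2$, so Hölder's inequality gives $\|D_3\|_{1/2}\ge1/2$.

Borell's reverse hypercontractive inequality [20] says that damping a nonnegative $f$ by $\varrho^{|A|}$, with $\varrho^2\le1/6$, gives a function of $L^{-2}$ norm at least $\|f\|_{1/2}$. Taking $\varrho=1/3$ gives $\|1/D_1\|_2\le2$. Bonami's inequality [20] gives $\|U\|_4^2\le\sum3^{|A|}(E^\xi X\sigma_A)^2$. Cauchy–Schwarz completes the proof. ∎

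Let $\phi$ be even, with $|\phi|_r\le Cr^{-\Delta}$ for some $1\le\Delta<2$. For $x\in Q$, let $\rho$ be the distance from $x$ to $A\cup\partial Q'$. Then
$$|E^\xi\phi_x\sigma_A|\le C(1+\rho)^{-\Delta}\,\Pi(A). \tag{15}$$
There are two cases.

- If $|x-s|>d_s/8$ for all $s\in A$, average in the disjoint boxes $x+B_{\rho/2}$ and $s+B_{d_s/20}$.
- Otherwise $\rho=|x-s|\le d_s/8$ for some $s$. Averaging in boxes of radius $\rho/3$ replaces $\phi_x\sigma_s$ by an odd function of size $C\rho^{-\Delta-1/8}$, supported in $s+B_{2\rho}$. (Omit this step for bounded $\rho$.) Now apply (5) in all the boxes $s'+B_{d_{s'}/3}$.

Summing (15) over $x$ gives $|E^\xi\Phi_Q\sigma_A|\le C(1+|A|)\ell^{2-\Delta}\Pi(A)$. By Lemma 6 and (14),
$$\|Y_Q\|\le C\ell^{2-\Delta}. \tag{16}$$

### B. Decimation as a cutoff

**Proposition 7.** *Let $\phi,\phi'$ be even, with $|\phi|_r\le Cr^{-\Delta}$ and $|\phi'|_r\le Cr^{-\Delta'}$, where $\Delta,\Delta'\in[1,2)$. For $b$ and $L$ as in Theorem 2,*
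$$g(\phi,\phi')=L^2\sum_{|z|\ge\ell}\langle\phi_0\phi'_z\rangle+O\big(L^2\ell^{2-\Delta-\Delta'}\big).$$

*Proof.* By (13) and (16), $g(\phi,\phi')$ equals $\mathrm{Cov}(\Psi,\Psi')$ within the stated error. The product of the means is $O(L^{4-\Delta-\Delta'})$, which is also within it. So is the contribution of pairs of cells whose boxes $Q'$ meet, by (16).

For all other pairs the averaging can be undone. The resulting sum of $\langle\phi_x\phi'_y\rangle$ differs from the stated sum only in terms with $|x-y|\asymp\ell$. These are controlled by (1). ∎

By (2) and (6), $\langle\varepsilon_0\varepsilon_z\rangle$ differs from its infinite-volume value by $O(|z|^{-2}(|z|/L)^\alpha)$. So its sum over $|z|<\ell$ is the same, up to $O(1)$, as on a torus of side comparable to $\ell$. Applying (F3) to both tori gives
$$\sum_{|z|\ge\ell}\langle\varepsilon_0\varepsilon_z\rangle=\frac8\pi\log\frac L\ell+O(1).$$

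Now decompose each even interaction as in (7). Proposition 7 and (1) give
$$g(\phi,\phi')=\frac8\pi\,t(\phi)t(\phi')L^2\log\frac L\ell+O(L^2),$$
and
$$g(\phi)\le CL^2\ell^{-2+2\delta}\qquad\text{if }t(\phi)=0.$$
These give the formula for $\lambda_2$, with $t=(t(\phi^i))_i$, and the upper bound on $\lambda_3$.

### C. The exchange directions

Take $\phi=\zeta^{(m)}$, and let $\mathcal D$ be the $m$th power of the centered vertical second difference. Multiplying by $\zeta_j+1$ exchanges two spins inside an expectation. Hence, for large $b$,
$$E^\xi\Phi_Q\sigma_A=\sum_{s\in A\cap Q}E^\xi\big[(\mathcal D\sigma)_s\,\sigma_{A\setminus s}\big]. \tag{17}$$
Put $\kappa=2m-\delta>1$, and let $e(A)$ be the least distance between two points of $A$ (infinite if $|A|<2$). By Lemma 4, (17) is at most $C|A|(e(A)^{-\kappa}+\ell^{-\kappa})\Pi(A)$ in absolute value.

In the proof of (14), mark a closest pair $s,s'$ and use $d_s,d_{s'}\ge b/3$ for those two points. Sum over the other points as before. Since $\sum_{s\ne s'}|s-s'|^{-2\kappa}\le C(\ell/b)^2b^{-2\kappa}$, Lemma 6 yields
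$$\|Y_Q\|^2\le C(\ell/b)^2b^{-1/2-2\kappa}+C\ell^{-2\kappa}\le C(\ell/b)^2b^{-1/2-2\kappa}. \tag{18}$$

Also $E^\xi Y_Q=0$, so distant cells are orthogonal. Therefore $g(\zeta^{(m)})\le\|\Psi\|^2\le CL^2b^{-5/2-2\kappa}$. This is the upper bound in Theorem 3.

## VII. Measuring the compressed directions

We test the score $\mathcal S=\langle\Phi|\sigma_S\rangle$, which has mean zero for $a$ and $\zeta^{(m)}$, against statistics of the observed spins. Such statistics have long-range correlations, so we first show how to discard their long-range part.

Let each $X_Q$ have mean zero and norm at most 1, and be supported within $C\ell$ of $Q$. Then
$$\Big|\Big\langle\mathcal S\sum_QX_Q\Big\rangle\Big|\le C\frac{L^2}{\ell^2}\times\begin{cases}\ell^\delta,&\phi=a,\\ (\ell/b)\,b^{-1/4-2m+\delta},&\phi=\zeta^{(m)},\end{cases} \tag{19}$$
for $\delta<\alpha/2$. Indeed, by (13), (16) and (18), we may replace $\mathcal S$ by $\Psi$ and drop nearby pairs of cells. For cells at distance $r\ge C\ell$, undo the averaging. The term then vanishes for $\zeta^{(m)}$. For $a$ it is at most $C\ell^2r^{-2+\delta}(\ell/r)^\alpha$, by (2) and (7), and these terms sum to the stated bound.

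### A. The exchange directions

Let $Z_s=\sigma_s\sigma_{s+(0,b)}$. As in (17), $\langle\mathcal SZ_s\rangle=2\mathcal DG_L(0,b)$.

In (11), $\mathcal D$ multiplies each term by $(u+u^{-1}-2)^m\ge0$. The terms with $u\ge e^{-1/(jb)}$ contribute at most $eG_L(0,jb)$ to $G_L(0,b)$. By (F1), this is at most half the total for a large fixed $j$. So $\langle\mathcal SZ_s\rangle\ge cb^{-1/4-2m}$.

Let $\bar Z_s$ be the average of $Z_s$ in $s+B_{3b}$. Then $|\bar Z_s|\le Cb^{-1/4}$ and $\|\sum_s(Z_s-\bar Z_s)\|\le CL/b$. Center the $\bar Z_s$, group them by cells, and apply (19):
$$c\frac{L^2}{b^2}b^{-1/4-2m}\le C\frac Lb\sqrt{g(\zeta^{(m)})}+C\frac{L^2}{b^2}b^{-1/4-2m}\,b^{1/7-1/4+\delta}.$$
The last term is negligible for small $\delta$. This proves Theorem 3. ∎

### B. The response to anisotropy

Put $\mathcal R(x)=\sum_z\mu(a_z\sigma_0\sigma_x)$, and let $\mathcal R_L$ be its torus version. In both sums we may subtract $G(x)$ from $\sigma_0\sigma_x$.

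Let $|x|\asymp n$ and $\rho=1+\mathrm{dist}(z,\{0,x\})$. By the proof of (15), together with (2), the term at $z$ is then at most
$$Cn^{-1/4}\rho^{-2+\delta}\min(1,n/\rho)^\alpha, \tag{20}$$
uniformly in distant boundary spins. In particular the sums converge absolutely.

**Lemma 8.** *As $n\to\infty$, $\mathcal R(n,0)/G(n,0)\to1/(2\sqrt2)$.*

*Proof.* The direction $a$ is tangent to the critical line $\sinh2J_1\sinh2J_2=1$. On that line the row correlation is the Toeplitz determinant $\mathsf D_n(v)$ with symbol [12]
$$e^{i(\pi-k)/2}\left(\frac{1-ve^{ik}}{1-ve^{-ik}}\right)^{1/2},\qquad 0<k<2\pi,\quad v=\tanh^2J_1.$$
On an infinite cylinder of circumference $N$, the same formula holds with Fourier integrals replaced by Riemann sums [17]. The derivative along the critical line is then the sum over $z$ of the covariances with $a_z$.

These covariances obey (20) up to distance $N$. Beyond it they are at most $C_nN^{-2+\delta-\alpha}e^{-c|z|/N}$, since the transfer matrix has a gap of order $1/N$. Letting $N\to\infty$ gives $\mathcal R(n,0)=d\mathsf D_n/dJ_1$ at $J_1=\beta$.

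By [21, Theorem 1.1 and Remark 1.4], there is a $c_*>0$ such that, for each complex $v$ with $|v|<1$,
$$f_n(v):=n^{1/4}\mathsf D_n(v)-c_*\Big(\frac{1+v}{1-v}\Big)^{1/4}=O_v(1/n).$$
Heine's formula bounds $|\mathsf D_n|$ by the determinant for the modulus of the symbol. By the strong Szegő bound, that determinant is bounded, locally uniformly in $v$.

Hartogs' lemma, applied to the subharmonic functions $\log|f_n|/\log n$, now gives $|f_n|\le n^{-1/2}$ on compact sets for large $n$. So we may differentiate $\mathsf D_n\sim c_*(\cosh2J_1)^{1/4}n^{-1/4}$. The logarithmic derivative tends to $\frac12\tanh2\beta=1/(2\sqrt2)$. ∎

Fix a small $\eta>0$, and put $\tau=b^{-\eta}$, $n=\tau\ell$ and $\delta=\alpha\eta/40$. Let
$$\mathcal X=\{x\in b\mathbb Z^2:n\le x_1\le2n,\ 0\le x_2\le\tau n\},\qquad|\mathcal X|\asymp\tau(n/b)^2.$$
We claim that for large $b$,
$$\mathcal R_L(x)\ge cn^{-1/4}\qquad(x\in\mathcal X). \tag{21}$$
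By Lemma 8, it suffices to show that $\mathcal R_L(x)$ and $\mathcal R(x_1,0)$ differ by at most $Cn^{-1/4+\delta}\tau^{\alpha/16}=o(n^{-1/4})$.

Let $\Lambda=\tau^{-1/8}$. By (20), the terms with $|z|>\Lambda n$ are within this error. By (2) and (20), passing from the torus to the plane changes the remaining sum by at most $Cn^{-1/4+\delta}(\Lambda n/L)^\alpha$, which is smaller.

In the plane, vertical translation gives
$$\mathcal R(x)-\mathcal R(x_1,0)=\sum_{z_1<x_1/2}\mu\big[a_z\sigma_0(\sigma_x-\sigma_{(x_1,0)})\big]+\sum_{z_1\ge x_1/2}\mu\big[a_z(\sigma_{(0,-x_2)}-\sigma_0)\sigma_{(x_1,0)}\big].$$
The two sums are handled in the same way, and we may again restrict to $|z|\le\Lambda n$. In the first, averaging within the half-plane $\{z_1\le3x_1/4\}$ as in (15) replaces $\sum a_z\sigma_0$ by a function bounded by $C\Lambda^2n^{-1/8+\delta}$.

Consider the conditional mean of $\sigma_x-\sigma_{(x_1,0)}$ given that half-plane. By reflection and the Markov property, its squared norm is $2[G(n',0)-G(n',x_2)]$ for some $n'\asymp n$. The Messager–Miracle-Solé inequality gives $G(n',x_2)\ge G(n'+x_2,0)$. The spectral representation makes $G(\cdot,0)$ convex, so the squared norm is at most $C\tau n^{-1/4}$.

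By Cauchy–Schwarz, the restricted sum is at most $Cn^{-1/4+\delta}\tau^{1/4}$. This proves (21).

### C. The third eigenvalue

Group the tiles into rectangles $q$ with sides comparable to $n$, and set
$$Z_q=\frac{b^2}{n^2}\,\frac{n^{1/4}}{|\mathcal X|}\sum_{s\in S\cap q}\ \sum_{x\in\mathcal X}\sigma_s\sigma_{s+x}.$$
By (21), the score for $a$ satisfies $\langle\mathcal SZ_q\rangle\ge c$.

Four-spin correlations are nonnegative. To bound $\|Z_q\|$ we may therefore enlarge the sum to all pairs of observed sites within $Cn$ of $q$. Lebowitz's inequality and (F1) then give
$$\|Z_q\|\le C\tau^{-1}(1+b^2n^{-7/4})\le C\tau^{-3}.$$

Let $\bar Z_q$ be the average of $Z_q$ in a surrounding box of radius $Cn$. Then $\|\sum_q(Z_q-\bar Z_q)\|\le C\tau^{-3}L/n$, and $|\bar Z_q|\le C$ by (5).

Assign each $q$ to a cell that it meets. A cell receives at most $C\tau^{-2}$ terms. By (2), their covariances at distance $r$ are at most $C(n/r)^\alpha$, so their centered sum has norm at most $C\tau^{-2+\alpha/2}$. Using (19),
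$$c\frac{L^2}{n^2}\le\Big\langle\mathcal S\sum_qZ_q\Big\rangle\le C\tau^{-3}\frac Ln\sqrt{g(a)}+C\ell^\delta\tau^{\alpha/2}\frac{L^2}{n^2}.$$
The last term is negligible, so
$$g(a)\ge c\,\tau^4L^2\ell^{-2}=cL^2b^{-16/7-4\eta}.$$

By spin reversal and diagonal reflection, the field, $\varepsilon$ and $a$ are mutually $g$-orthogonal. The first two carry information at least $cL^2$. The min–max principle therefore gives $\lambda_3\ge cL^2b^{-16/7-4\eta}$. Since $\eta$ was arbitrary, Theorem 2 follows. ∎
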